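# THE NUMBER OF SOLUTIONS OF WEIGHTED SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest number of regular solutions (those with a nonsingular Jacobian) of a linear weighted second-order cone complementarity problem, for every product of second-order cones and every weight in it. This number is a product over the blocks. A block of dimension $n$ contributes $2n$ if its weight is a multiple of the unit element, and $4n-4$ otherwise. We then ask how far column sufficiency, without cross commutativity, lowers this maximum. On an orthant it lowers it to one. On a single cone of dimension $n\ge3$, with a weight that is not a multiple of the unit element, it lowers it only from $4n-4$ to $4n-5$. On every product having a block of dimension at least three, more than half of the maximum remains, and the fraction tends to one as the largest block grows.

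**Keywords.** Column sufficiency; Number of solutions; P-property; Second-order cone; Weighted complementarity problem.

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$ be a product of second-order cones (SOC), where
$$\mathcal K^{k}=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}: x_0\ge\|\bar x\|\}.$$
Given $Q,R\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$ and a weight $w\in\mathcal K$, the *weighted second-order cone complementarity problem* (wSOCCP) asks for $(x,s)$ with
$$x\circ s=w,\qquad Qx+Rs=a,\qquad x,s\in\mathcal K, \tag{1.1}$$
where $\circ$ is the Jordan product. The choice $w=0$ gives the usual SOC complementarity problem, and $n_1=\cdots=n_r=1$ gives the weighted problem over $\mathbb R^n_+$.

Weighted complementarity problems were introduced by Potra [1] as a model for equilibria. He proved in [2] that, over the orthant, column sufficiency makes the solution set convex. Chi, Gowda and Tao [3] showed that the P-property gives existence on every Euclidean Jordan algebra and uniqueness on the orthant. For the wSOCCP, Chi and Chen [4] obtained convexity from column sufficiency together with a second hypothesis, cross commutativity, which holds automatically on the orthant. They also gave a problem over $\mathcal K^3$ that satisfies neither hypothesis and has two solutions. At zero weight, the role of cross commutativity was studied in [5, 6], and Yang and Yuan [7] characterized global uniqueness on a single SOC.

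These results say when solutions are unique or form a convex set. They leave open a quantitative question: *how many solutions can (1.1) have, how does the answer depend on the weight, and how much does column sufficiency achieve by itself?* For the standard linear complementarity problem, counting solutions goes back at least to Murty [8]. Nie and Ranestad [9] bounded the algebraic degree of second-order cone programming, which counts complex critical points. We know of no earlier count for (1.1) with a general weight, where Bézout's theorem applied directly gives $2^n$.

In this paper, we count regular solutions. For almost every $a$, these are all the solutions. Call a block $w^i$ of the weight *central* if $\bar w^i=0$, and put
$$\nu_i=\begin{cases}2n_i,& w^i\text{ central},\\ 4n_i-4,&\text{otherwise}.\end{cases}\tag{1.2}$$
We prove that the maximum is exactly $\nu_1\cdots\nu_r$. Thus an arbitrarily small noncentral weight nearly doubles the factor of a large block. We also prove that one block of dimension at least three is enough to remove most of the effect of column sufficiency, even when all other blocks are half-lines. Table 1 summarizes the results.

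**Table 1.** Largest number of regular solutions

| cone and weight | arbitrary $(Q,R)$ | column sufficient $(Q,R)$ |
|---|---|---|
| $\mathbb R^n_+$ (classical) | $2^n$ | $1$ |
| $\mathcal K^n$, $n\ge3$, $w$ noncentral | $4n-4$ | $4n-5$ |
| $\mathcal K^k\times\mathbb R^m_+$, $k\ge3$ odd, $m\ge1$, $w^1$ central | $2k\cdot2^m$ | $(2k-2)2^m+1$ |
| any product with some $n_i\ge3$ | $\nu_1\cdots\nu_r$ | more than $\frac12\nu_1\cdots\nu_r$ |

Two of our tools have earlier sources. The ratio $s_0/x_0$ is the parameter used in [7] for the unweighted problem. Counting central points in all sign chambers at once by a Bézout bound is familiar from linear programming [10].

Section 2 collects background. Section 3 introduces regular solutions and builds low-dimensional examples. Section 4 proves the exact counts, and Section 5 treats column sufficient problems over products.

Superscripts denote blocks and subscripts denote coordinates within a block. For an affine map $E$, we write $E^0$ for its linear part. A zero of a square system is *nonsingular* if the Jacobian there is invertible. This property is preserved by smooth changes of variables, by dividing an equation by a nonvanishing function, and by eliminating an unknown through an equation whose derivative in that unknown is nonzero.

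## 2. Preliminaries

On one block, $x\circ s=(x^Ts,\ x_0\bar s+s_0\bar x)=L(x)s$, and the unit element is $e=(1,0,\dots,0)$. The symmetric matrix $L(x)$ is positive definite for $x\in\operatorname{int}\mathcal K$. Two vectors $p,q$ operator commute if and only if $\bar p,\bar q$ are linearly dependent [11]. On a product, these notions are taken blockwise.

**Definition 2.1.** A pair $(p,q)$ is *reversing* if $p$ and $q$ operator commute and $p\circ q\in-\mathcal K$. As in [3, 4], $(Q,R)$ is *column sufficient* if every reversing pair in $\operatorname{Ker}(Q,R)$ has $p\circ q=0$. It has the *P-property* if the only such pair is $(0,0)$.

The reversing pairs form a closed cone, and each satisfies $p^Tq\le0$. The P-property implies column sufficiency.

**Lemma 2.1.** [3] *Let $\Phi(x,s)=\big(x+s-\sqrt{x^2+s^2+2w},\ Qx+Rs-a\big)$.*

(i) *The zeros of $\Phi$ are the solutions of (1.1).*

(ii) *If $(Q,R)$ has the P-property, the zero set is compact, and $\Phi$ has degree $\pm1$ on any open ball containing it.*

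In the arXiv version of [3], part (i) is Proposition 1(iv). Part (ii) is Proposition 7 together with the proofs of Proposition 6 and Theorem 1.

The *degree* of a complex affine algebraic set is the sum of the degrees of its irreducible components. In particular, it bounds the number of isolated points.

**Lemma 2.2.** [12, 13] *We have $\deg(X\cap Y)\le\deg X\deg Y$ and $\deg(X\times Y)\le\deg X\deg Y$. The set of complex $2\times k$ matrices of rank at most one has degree $k$.*

**Lemma 2.3.** *Let $x\circ s=w\in\mathcal K$. Each of the following conditions implies $x,s\in\mathcal K$:*

(i) *$x+s\in\mathcal K$;*

(ii) *$r=1$, $x_0>0$ and $2x_0s_0>w_0$.*

*Proof.* Under (i), $x+s=\sqrt{x^2+s^2+2w}$, and Lemma 2.1(i) applies.

Under (ii), $s_0>0$. Put $y=\bar x/x_0$, $z=\bar s/s_0$, $\alpha=\frac12\|y+z\|$ and $\beta=\frac12\|y-z\|$. Then $w=x_0s_0(1+\alpha^2-\beta^2,\ y+z)$, so
$$2\alpha\le1+\alpha^2-\beta^2<2.$$
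Hence $\alpha<1$ and $\beta\le1-\alpha$. It follows that $\|y\|,\|z\|\le\alpha+\beta\le1$. □

## 3. Regular Solutions of the wSOCCP

**Definition 3.1.** A solution of (1.1) is *regular* if
$$\begin{pmatrix}L(s)&L(x)\\ Q&R\end{pmatrix}$$
is invertible. Let $N(\mathcal K,w)$ be the largest number of regular solutions over all $(Q,R,a)$. Let $N_{cs}(\mathcal K,w)$ be the largest number when $(Q,R)$ is column sufficient.

Both numbers are at most $2^n$, by Lemma 2.2. They do not change if we apply one orthogonal matrix to $\bar x^i,\bar s^i,\bar w^i$, or if we multiply $(x^i,s^i)$ by $t>0$ and $w^i$ by $t^2$. We may therefore assume that each block of the weight has the form $(w_0,w_1,0,\dots,0)$ with $w_1\ge0$, and rescale each block as we please.

**Lemma 3.1.** (i) *A regular solution has $x+s\in\operatorname{int}\mathcal K$. It persists as a regular solution under small changes of $Q,R,a$ and $w\in\mathcal K$.*

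(ii) *For fixed $Q,R,w$ and almost every $a$, all solutions are regular.*

*Proof.* (i) If $x+s\notin\operatorname{int}\mathcal K$, some nonzero $c\in\mathcal K$ is orthogonal to $x+s$, and hence to both $x$ and $s$. Then $L(x)c=L(s)c=0$, so the first $n$ rows of the Jacobian are dependent. Persistence follows from the implicit function theorem and Lemma 2.3(i).

(ii) Where $x+s\in\operatorname{int}\mathcal K$, the matrix $L(x)+L(s)$ is invertible, so $x\circ s=w$ defines an $n$-dimensional manifold. Its nonregular points are the critical points of $Qx+Rs$ on it, and Sard's theorem applies.

Any $x,s\in\mathcal K$ with $x\circ s=w$ are determined by $z=x-s$, because $x+s=\sqrt{z^2+4w}$. If $x+s\notin\operatorname{int}\mathcal K$, then $z$ is a zero of the polynomial $\prod_i\det((z^i)^2+4w^i)$, where $\det y=y_0^2-\|\bar y\|^2$. This polynomial is nonzero at $z=e$. Such pairs therefore form a semialgebraic set of dimension less than $n$, whose image under $(Q,R)$ has measure zero. □

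**Lemma 3.2.** *The number $N_{cs}(\mathcal K,w)$ is odd and is attained by a pair with the P-property.*

*Proof.* Let $(Q,R)$ be column sufficient and $\varepsilon>0$. Suppose that $(p,q)$ is reversing and lies in $\operatorname{Ker}(Q-\varepsilon R,\ R-\varepsilon Q)$. Then $(p-\varepsilon q,\ q-\varepsilon p)$ is a commuting pair in $\operatorname{Ker}(Q,R)$ with product
$$(1+\varepsilon^2)\,p\circ q-\varepsilon(p^2+q^2)\in-\mathcal K.$$
This product must vanish, which forces $p=q=0$. Hence $(Q,R)$ is a limit of pairs with the P-property.

By Lemma 3.1, $N_{cs}$ is thus attained by a problem that has the P-property and only regular solutions. At each solution, the first component of $\Phi$ has derivative $L(x+s)^{-1}(L(s),L(x))$. So each solution contributes $\pm1$ to the degree in Lemma 2.1(ii), and their number is odd. □

The next two definitions concern a problem over a single cone $\mathcal K^k$ and a number $\tau>0$.

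**Definition 3.2.** An *anchor* is a nonsingular real zero of the square system
$$Qx+Rs=a,\qquad x_0\bar s+s_0\bar x=\bar w,\qquad s_0=\tau x_0 \tag{3.1}$$
such that $x_0>0$, $x^Ts>w_0$ and $2x_0s_0>w_0$. The problem is a *seed of type $(d,h)$* if it has at least $d$ regular solutions with $s_0\ne\tau x_0$ and at least $h$ anchors.

**Definition 3.3.** Write the linear equations as $E(x,s)=0$, $f(x,s)=0$, where $E$ has $k-1$ components and $f$ is scalar. Put $g(x,s)=s_0-\tau x_0$. The problem is *switchable* if no nonzero reversing pair satisfies $E^0=0$ and $g=0$.

Thus a switchable problem acquires the P-property when the row $f$ is replaced by $g$.

**Example 3.1** (central weights). Let $\tau=1$. We compute at $w=0$. All conclusions persist for small central $w\in\mathcal K$.

(a) For $k=1$, take $f=x+s-2$. The points $(2,0)$ and $(0,2)$ are regular solutions, and $(1,1)$ is an anchor. This is a switchable seed of type $(2,1)$.

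(b) For $k=2$, use the coordinates $x_\pm=x_0\pm x_1$, in which the Jordan product is componentwise. Take
$$f=x_++s_+-2,\qquad E=x_-+s_--2(s_+-x_+)-5.$$
Either $(x_+,s_+)=(2,0)$ and $x_-+s_-=1$, or $(x_+,s_+)=(0,2)$ and $x_-+s_-=9$. This gives four solutions. They are regular because the Jacobian is block triangular, and none has $s_0=x_0$.

Where $x_0\neq0$, system (3.1) reduces to $s_\pm=x_\mp$, $x_++x_-=2$, $3x_+-x_-=5$. Its solution $x=(1,\frac34)$, $s=(1,-\frac34)$ is an anchor. If $E^0(p,q)=0$ and $q_0=p_0$, then
$$8p^Tq=(p_++q_+)^2+2(q_+-p_+)^2,$$
which is positive unless $p=q=0$. This is a switchable seed of type $(4,1)$.

**Example 3.2** (noncentral weights). Let $\tau=\frac3{14}$. Normalize $w=(w_0,30,0,0)\in\mathcal K^4$ and use the weight $\varepsilon w$ with small $\varepsilon>0$. Write $u=s_0-x_0$ and impose
$$\begin{aligned}s_1+x_1&=\varepsilon(22+x_2),& s_2&=-x_2+\varepsilon u,\\ s_1-x_1&=\varepsilon(2u+x_2),& s_3&=21x_3+5u-26.\end{aligned}\tag{3.2}$$
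We also consider the problems obtained by deleting coordinate 2, coordinate 3, or both. A deleted coordinate is set to zero in $x$ and $s$, and its equations are dropped. We claim that the four problems are seeds as follows.

| coordinates kept | $k$ | type | further property |
|---|---|---|---|
| 0, 1 | 2 | $(4,2)$ | switchable |
| 0, 1, 3 | 3 | $(8,2)$ | switchable |
| 0, 1, 2 | 3 | $(7,2)$ | P-property |
| 0, 1, 2, 3 | 4 | $(11,2)$ | P-property |

Eliminate $x_1,s_1,s_2,s_3$ by (3.2), and divide the equation $x_0s_1+s_0x_1=30\varepsilon$ by $\varepsilon$. The resulting system is polynomial in $\varepsilon$. With $H=5u-26$, at $\varepsilon=0$ it reads
$$\begin{gathered}11(x_0+s_0)-u^2+x_0x_2=30,\qquad ux_2=0,\\ (s_0+21x_0)x_3+x_0H=0,\qquad x_0s_0-x_2^2+x_3s_3=0,\end{gathered}\tag{3.3}$$
where $s_3=21x_3+H$. By Lemma 2.3(i), each nonsingular zero of (3.3) with $|x_3+s_3|<x_0+s_0$ gives a regular solution for small $\varepsilon$.

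*Zeros with $u\ne0$.* Here $x_2=0$, and the first equation gives
$$x_0=\frac{(u-5)(u-6)}{22},\qquad s_0=\frac{(u+5)(u+6)}{22}.$$
If coordinate 3 is deleted, the last equation is $x_0s_0=0$. It has four simple zeros $u=\pm5,\pm6$, all with $x_0+s_0>0$.

If coordinate 3 is kept, put $D=s_0+21x_0=u^2-10u+30>0$. Then
$$x_3=-\frac{x_0H}{D},\qquad s_3=\frac{s_0H}{D},$$
$$D+H=(u-1)(u-4),\qquad D-H=(u-7)(u-8).$$
The last equation becomes $x_0s_0(D+H)(D-H)/D^2=0$. It has the eight simple zeros $\pm5,\pm6,1,4,7,8$. At the first four, $|H|<D$ and $|u|=x_0+s_0$. At the other four, $|H|=D$ and $|u|<x_0+s_0$. In both cases $|x_3+s_3|=|uH|/D<x_0+s_0$.

*Zeros with $x_2\ne0$.* These require coordinate 2. Here $u=0$, so $x_0=s_0=30/(22+x_2)$. Also $x_3=-s_3=b$, where $b=\frac{13}{11}$ if coordinate 3 is kept and $b=0$ otherwise. The last equation becomes
$$\phi(x_2):=(22+x_2)^2(x_2^2+b^2)-900=0.$$
Since $\phi(-22)<0$, $\phi(-11)>0$ and $\phi(0)<0$, this quartic has four simple nonzero real roots. Three of them exceed $-22$, and these give three further regular solutions.

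*Anchors.* On the curve with $u\ne0$ described above,
$$s_0-\tau x_0=\tfrac1{28}(u+2)(u+15).$$
At the simple zeros $u=-2$ and $u=-15$, the numbers $x_0,s_0,D+H,D-H$ are positive, so $x^Ts>0$. They give two anchors for small $\varepsilon$. None of the solutions found above has $s_0=\tau x_0$.

*The further properties.* Let $(p,q)$ be reversing and put $v=q_0-p_0$. Suppose first that coordinate 2 is kept and that $(p,q)$ satisfies the homogeneous form of (3.2). Then $p_1=-\varepsilon v$, $q_1=\varepsilon(v+p_2)$ and $q_2=-p_2+\varepsilon v$. Commutation gives
$$0=p_1q_2-p_2q_1=-\varepsilon(\varepsilon v^2+p_2^2).$$
Hence $v=p_2=0$, and $0\ge p^Tq=p_0^2+21p_3^2$. So $p=q=0$, which is the P-property.

If coordinate 2 is deleted, let $f=s_1+x_1-22\varepsilon$ and let $E$ consist of the other equations. When $E^0(p,q)=0$ and $q_0=\tau p_0$,
$$p^Tq=\tfrac3{14}p_0^2+p_1^2+21p_3^2-\tfrac{55}{14}p_0p_3-\tfrac{11}7\varepsilon p_0p_1.$$
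This form is positive definite for small $\varepsilon$, because $(55/14)^2<18$. So the problem is switchable.

## 4. The Number of Regular Solutions

**Lemma 4.1.** *The system $x\circ s=w$, $Qx+Rs=a$ has at most $\nu_1\cdots\nu_r$ nonsingular zeros such that $x^i+s^i\in\pm\operatorname{int}\mathcal K^{n_i}$ for every $i$.*

*Proof.* Consider block $i$, and omit the superscript. If $\bar w=0$, define $X_i\subset\mathbb C^{2n_i}$ by
$$\operatorname{rank}\begin{pmatrix}x_0&x_1&\cdots&x_{n_i-1}\\ s_0&-s_1&\cdots&-s_{n_i-1}\end{pmatrix}\le1,\qquad x^Ts=w_0.$$
If $w_1\ne0$, delete the column containing $x_1$ and add the equation $x_0s_1+s_0x_1=w_1$. By Lemma 2.2, the degree of $X_i$ is at most $2n_i$ in the first case and at most $4(n_i-1)$ in the second.

Every point of $X_i$ satisfies $x\circ s=w$. Conversely, if $x\circ s=w$ and $(x_0,s_0)\ne(0,0)$, then every column of the matrix is a multiple of the first, so $(x,s)\in X_i$.

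Each zero in the statement is therefore an isolated point of
$$(X_1\times\cdots\times X_r)\cap\{Qx+Rs=a\}.$$
This set has degree at most $\nu_1\cdots\nu_r$. □

The next lemma turns each anchor into four solutions for every two dimensions added.

**Lemma 4.2.** *Consider a seed of type $(d,h)$ over $\mathcal K^k$ with $h\geq1$, and let $l\ge1$. There are $c\in\mathbb R^{2l}$ and $G\in\mathbb R^{2l\times2l}$ with the following property. For all small $\delta>0$, the problem over $\mathcal K^{k+2l}$ with unknowns $(x,x')$, $(s,s')$, weight $(w,0)$ and linear equations*
$$Qx+Rs=a,\qquad s'=-\tau x'+\delta(Gx'-c) \tag{4.1}$$
*has at least $d+4lh$ regular solutions. If the seed is switchable or has the P-property, the same holds for (4.1).*

*Proof.* Let $\gamma_1,\dots,\gamma_h>0$ be the values of $(x^Ts-w_0)/\tau$ at the anchors. Choose $C,\mu>0$ with $C^2\mu^2<\gamma_j<C^2/4$ for all $j$, and put
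$$G_0=\begin{pmatrix}0&-1/\mu\\ \mu&0\end{pmatrix},\qquad c_0=\begin{pmatrix}C\\0\end{pmatrix},$$
$$\rho(\theta)=\|(G_0+\theta I)^{-1}c_0\|^2=\frac{C^2(\theta^2+\mu^2)}{(1+\theta^2)^2}.$$
Since $\rho(0)<\gamma_j<\rho(\pm1)$ and $\rho(\pm\infty)=0$, the quartic equation $\rho=\gamma_j$ has four simple real roots.

Let $G=\operatorname{diag}(G_0-TI,\dots,G_0-lTI)$ and $c=(c_0,\dots,c_0)$. The matrix $G$ has no real eigenvalue. Both $\rho$ and $\rho'$ vanish at infinity. Hence, for large $T$, the function
$$\psi(\theta):=\|(G+\theta I)^{-1}c\|^2=\sum_{t=1}^l\rho(\theta-tT)$$
takes each value $\gamma_j$ at $4l$ points where $\psi'\ne0$.

At $\delta=0$, the new complementarity equations $x_0s'+s_0x'=0$ read $(s_0-\tau x_0)x'=0$. So the $d$ solutions of the seed, extended by $x'=s'=0$, are regular. They persist for small $\delta$.

For $\delta>0$ and $x_0>0$, introduce $\theta$ by $s_0=(\tau+\delta\theta)x_0$. Then
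$$x_0s'+s_0x'=\delta x_0\big((G+\theta I)x'-c\big).$$
Eliminating $x'$ and $s'$ leaves the following square system in $(x,s,\theta)$:
$$\begin{gathered}Qx+Rs=a,\qquad x_0\bar s+s_0\bar x=\bar w,\\ s_0=(\tau+\delta\theta)x_0,\qquad x^Ts-w_0=(\tau+\delta\theta)\psi(\theta).\end{gathered}\tag{4.2}$$
At $\delta=0$, it consists of (3.1) and one equation for $\theta$, so it has $4lh$ nonsingular zeros lying over the anchors. These persist for small $\delta>0$ and give regular solutions by Lemma 2.3(ii). They differ from the first $d$ solutions, since for them $s_0-\tau x_0\to0$ as $\delta\to0$.

Finally, suppose that $((p,p'),(q,q'))$ is reversing and $q'=(-\tau I+\delta G)p'$. Commutation makes $p'$ and $q'$ linearly dependent. As $G$ has no real eigenvalue,
$$p'=q'=0,\quad\text{and } (p,q)\text{ is reversing over }\mathcal K^k. \tag{4.3}$$
This proves the last assertion, where the new linear equations are added to $E$. □

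**Theorem 4.1.** *For every product $\mathcal K$ of second-order cones and every $w\in\mathcal K$,*
$$N(\mathcal K,w)=\nu_1\cdots\nu_r.$$
*When $r=1$, the maximum is attained by a switchable problem.*

*Proof.* The upper bound follows from Lemmas 3.1(i) and 4.1.

Let $r=1$. Write $n=k+2l$, and use the switchable seeds of Section 3, applying Lemma 4.2 when $l\ge1$. For a central weight, the seeds with $k=1,2$ give $2k+4l=2n$ regular solutions. For a noncentral weight, the seeds with $k=2,3$ give $4k-4+8l=4n-4$.

For $r>1$, take the direct sum of these problems. □

**Theorem 4.2.** (a) *For every $\mathcal K$ and $w\in\mathcal K$,*
$$N_{cs}(\mathcal K,w)\le\nu_1\cdots\nu_r-2^r+1.$$

(b) *If $n\ge3$ and $w\in\mathcal K^n$ is noncentral, then $N_{cs}(\mathcal K^n,w)=4n-5$.*

*Proof.* (a) By Lemma 3.2, take $(Q,R,a)$ with the P-property and $N_{cs}$ regular solutions. For each of the $2^r$ matrices $S=\operatorname{diag}(\pm I_{n_1},\dots,\pm I_{n_r})$, the pair $(QS,RS)$ also has the P-property. By Lemma 3.1, we may perturb $a$ so that all solutions of all these problems are regular.

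Each of them has a solution $(x,s)$, by Lemma 2.1(ii). Since $(Sx)\circ(Ss)=x\circ s$, the point $(Sx,Ss)$ is a nonsingular zero of the original system, with $Sx+Ss\in S(\operatorname{int}\mathcal K)$. The choices $S\ne I$ thus give $2^r-1$ distinct zeros that are counted in Lemma 4.1 but do not solve (1.1).

(b) Part (a) gives $N_{cs}\le4n-5$. Write $n=k+2l$ with $k\in\{3,4\}$. The last two seeds of Example 3.2 have the P-property and type $(4k-5,2)$. By Lemma 4.2, they yield $4k-5+8l=4n-5$ regular solutions. □

**Remark 4.1.** By Lemma 3.1, each maximum is attained on an open set of right-hand sides, and for almost every $a$ it bounds the number of all solutions. Part (b) holds for boundary weights as well as interior ones. If cross commutativity is added to column sufficiency, the solution set is convex [4, Theorem 4.2], so there is at most one regular solution.

## 5. Column Sufficiency over Cartesian Products

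A direct sum of column sufficient problems has only one regular solution on each half-line. We now couple the blocks in a cycle, so that every block but the first attains its unrestricted maximum.

**Theorem 5.1.** *Suppose that $n_1\ge3$, and define*
$$\kappa=\begin{cases}2n_1-2,& w^1\text{ central},\ n_1\text{ odd},\\ 2n_1-4,& w^1\text{ central},\ n_1\text{ even},\\ 4n_1-8,& w^1\text{ noncentral},\ n_1\text{ even},\\ \max\{4n_1-12,\ 2n_1-2\},& w^1\text{ noncentral},\ n_1\text{ odd}.\end{cases}$$
*Then $N_{cs}(\mathcal K,w)\ge\kappa\,\nu_2\cdots\nu_r+1$.*

*Proof.* For each $i\ge2$, Theorem 4.1 provides a switchable problem $E_i=0$, $f_i=0$ on block $i$ with $\nu_i$ regular solutions. Let $g_i$ be its function from Definition 3.3.

On block 1, take a switchable seed of type $(d,h)$ and dimension $k$, where $n_1=k+2l$ and $l\ge1$. Extend it by (4.1), leaving $\delta>0$ free, and denote the resulting maps by $E_1,f_1,g_1$.

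Let $Z_i$ be the closed cone of reversing pairs in $\operatorname{Ker}E_i^0$. Since $g_i$ vanishes on $Z_i$ only at the origin, compactness gives $\beta>0$ such that
$$|f_i^0|\le\beta|g_i|\quad\text{on }Z_i,\qquad i=1,\dots,r. \tag{5.1}$$
By (4.3), the cone $Z_1$ does not depend on $\delta$. Neither do $f_1$ and $g_1$, so $\beta$ can be chosen independently of $\delta$.

For $\eta,\Gamma>0$, consider the wSOCCP over $\mathcal K$ with the $n$ linear equations
$$E_i=0\ \ (1\le i\le r),\qquad f_i=\eta\,g_{i+1}\ \ (1\le i<r),\qquad f_r=\Gamma g_1. \tag{5.2}$$

*The P-property.* Suppose that $\Gamma\eta^{r-1}>\beta^r$, and take a reversing pair in the kernel of (5.2). Its $i$th block lies in $Z_i$, so (5.1) gives
$$\eta|g_{i+1}|\le\beta|g_i|\quad(i<r),\qquad \Gamma|g_1|\le\beta|g_r|.$$
Hence $\Gamma\eta^{r-1}|g_1|\le\beta^r|g_1|$. Thus $g_1=0$, and then all $g_i$ vanish. By switchability, the pair is zero. So (5.2) has the P-property for every $\delta>0$.

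*The solutions.* On block 1, use the variables $(x,s,\theta)$ of (4.2), in which $g_1=\delta\theta x_0$. The whole system is then smooth in $(\eta,\delta)$, and at $\delta=0$ it does not involve $\Gamma$. At $\eta=\delta=0$ it splits into the separate blocks and has $4lh\,\nu_2\cdots\nu_r$ nonsingular zeros. They satisfy the open conditions
$$x_0>0,\quad 2x_0s_0>w_0\quad\text{on block 1},\qquad x^i+s^i\in\operatorname{int}\mathcal K^{n_i}\quad(i\ge2).$$
First fix $\eta>0$ so small that these zeros and conditions persist at $\delta=0$. Next fix $\Gamma>\beta^r/\eta^{r-1}$. Finally take $\delta>0$ so small that they still persist. By Lemma 2.3, the zeros give regular solutions of (5.2). Therefore
$$N_{cs}(\mathcal K,w)\ge4lh\,\nu_2\cdots\nu_r.$$

The central seeds with $k=1,2$ give $4lh=2n_1-2$ and $2n_1-4$. The noncentral seeds with $k=2,3$ give $4n_1-8$ and, when $n_1\ge5$, $4n_1-12$.

If $n_1$ is odd and $w^1$ is noncentral, we may also run the construction with $w^1$ replaced by $0$, which gives $2n_1-2$. By Lemma 3.1(i), these solutions persist when $0$ is changed to a small positive multiple of $w^1$. Rescaling block 1 then restores $w^1$.

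In every case $N_{cs}\ge\kappa\nu_2\cdots\nu_r$. The right side is even and $N_{cs}$ is odd by Lemma 3.2, which completes the proof. □

**Corollary 5.1.** *Let $w\in\mathcal K$ and $n_*=\max_in_i$.*

(a) *If $n_*\le2$, then $N_{cs}(\mathcal K,w)=1$.*

(b) *If $n_*\ge3$, then*
$$\max\Big\{\frac12,\ 1-\frac2{n_*-1}\Big\}<\frac{N_{cs}(\mathcal K,w)}{N(\mathcal K,w)}<1.$$

(c) *If $\mathcal K=\mathcal K^k\times\mathbb R^m_+$ with $k\ge3$ odd and $m\ge1$, and $w^1$ is central, then*
$$N_{cs}(\mathcal K,w)=(2k-2)2^m+1.$$

*Proof.* (a) The coordinates $x_\pm$ identify $\mathcal K^2$ and its product with $\mathbb R^2_+$. So we may take $r=n$ and all $\nu_i=2$. Theorem 4.2(a) gives $N_{cs}\le1$, and $N_{cs}$ is odd.

(b) Put a largest block first. In the four cases of Theorem 5.1, the ratio $\kappa/\nu_1$ equals
$$1-\frac1{n_*},\qquad 1-\frac2{n_*},\qquad 1-\frac1{n_*-1},\qquad \max\Big\{1-\frac2{n_*-1},\frac12\Big\},$$
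respectively, with $n_*\ge4$ in the two even cases. Now apply Theorems 4.1, 4.2(a) and 5.1.

(c) Theorem 5.1 gives the lower bound. Theorem 4.2(a) gives the upper bound $2k\cdot2^m-2^{m+1}+1$, which is the same number. □

**Remark 5.1.** Part (a) recovers the known polyhedral behaviour [2, 3], and part (b) shows that it is lost as soon as one block is not polyhedral. The bound of Theorem 4.2(a) is attained in Theorem 4.2(b) and in parts (a) and (c) above. For general products, we have determined $N_{cs}$ only within the limits of Theorems 4.2(a) and 5.1. Our bounds also do not count isolated solutions that fail to be regular, which can occur only for a null set of right-hand sides. Both points remain open.
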